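# How Many SVMs Does Multi-class Classification Need? Near-Optimal One-Stage and Two-Stage Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-class problem is usually solved by training binary or ternary support vector machines (SVMs) and combining their decisions. We determine how many machines this takes. To come within $\varepsilon$ of the Bayes risk for every distribution, in the large-sample limit,
$$\min\{\varepsilon^{-2},\ \sqrt k/\varepsilon,\ k^2\}$$
machines are necessary and sufficient, up to powers of $\ln k$. The lower bound holds for every fixed code, all class weights and every reconstruction rule. With two-stage learning the number falls to $1/\varepsilon$ for $\varepsilon\ge1/k$, up to one logarithm, and further stages save at most that logarithm. Exact Bayes consistency requires every one-versus-one machine in one stage, but only $\Theta(k^{4/3})$ machines in two. The main tools are a code that measures each class through its complement and a martingale version of Bang's plank lemma.

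**Keywords:** multi-class classification, output codes, Bayes consistency, two-stage learning, support vector classification and regression.

## 1. Introduction

Decomposition methods reduce a multi-class problem to simpler problems and reconstruct a class from their answers. One-versus-rest uses $k$ machines, one-versus-one uses $\binom k2$, and output codes [1,7] can have almost any length. The multi-class support vector classification and regression method (MSVCR) [2] uses $\binom k2$ ternary machines, each of which also sees the remaining classes. Dong, Chen and Zhang [9] combined MSVCR with multiple kernels and two-stage learning, in which a first model selects the data for a second. Their aim was to lower the training cost without losing accuracy. They reduce the sample size per machine, but the factor $\binom k2$ remains, and their consistency results concern the surrogate risk of a single machine.

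Consistency of the reconstructed classifier has been studied for particular codes [17]. One-versus-one is Bayes consistent [11], while one-versus-rest with the hinge loss is not [13]. Langford and Beygelzimer [12] repair output codes by varying the class weights. Discretizing their weights gives excess risk $\varepsilon$ with $O(k/\varepsilon)$ machines, and doing the same with the sketches of [16] gives $O(\varepsilon^{-3}\ln k)$. Filter trees [4] are consistent with $k-1$ machines, but use about $\log_2k$ training stages. These constructions leave a basic question open:

*How many machines does a given accuracy require, and how many does a second stage save?*

Our contributions are as follows.

- We determine the optimal length of a one-stage decomposition for all $k$ and $\varepsilon$, up to logarithms. The new code saves factors of about $\sqrt k$ and $1/\varepsilon$ over the two weighted constructions above.
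- For $\varepsilon\ge1/k$ we determine the optimal length for every number of stages, up to logarithms. The whole polynomial gain comes at the second stage.
- We find the cost of exact consistency. In particular, no reconstruction rule makes the ternary decisions analyzed in [9] Bayes consistent at a fixed positive threshold.

Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

## 2. Decomposition learning machines

Let $k\ge2$, let $\Delta\subset\mathbb R^k$ be the probability simplex, and let $p(x)\in\Delta$ be the vector of class probabilities at $x$. The *regret* of class $y$ at $p$ is $\max_ip_i-p_y$. The excess risk of a classifier over the Bayes rule is its expected regret.

A nonzero vector $a\in\mathbb R^k$ defines a binary problem, in which an example of class $y$ receives label $\operatorname{sgn}a_y$ and weight $|a_y|$. The weight can be implemented as an acceptance probability. On $[-1,1]$, the conditional hinge risk is minimized at $\operatorname{sgn}\langle a,p(x)\rangle$, as in [14]. Thus even the real-valued population output of an SVM reveals only this sign. We call $a$ a *test*. For $0<\tau<1$, the test $\mathbf 1_B-\tau\mathbf 1$ compares $p(B)=\sum_{i\in B}p_i$ with $\tau$.

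Ternary machines fit the same model. For classes $i,l$, the loss analyzed in [9] has conditional risk
$$C_1p_i(1-f)_++C_1p_l(1+f)_++C_2(1-p_i-p_l)f^2,\qquad C_1,C_2>0,$$
and the minimizer is compared with $\pm\theta$, where $0<\theta\le1$. Taking one-sided derivatives at $\pm\theta$ shows that, apart from ties, the decision is determined by the two tests
$$C_1(e_i-e_l)\mp2C_2\theta\,(\mathbf 1-e_i-e_l).\tag{1}$$
In the same way, each threshold applied to a scalar machine with a convex loss amounts to one test.

**Definition 1.** An answer $s\in\{-1,1\}$ to a test $a$ is *admissible* at $p$ if $s\langle a,p\rangle\ge0$. A *$q$-stage decomposition* of length $n=n_1+\dots+n_q$ applies $n_r$ tests in stage $r$, chosen as a function of the answers from earlier stages. An arbitrary reconstruction rule then outputs a class. The *bias* is the supremum of the regret over all $p\in\Delta$ and all admissible answers. Let $N_q(k,\varepsilon)$ be the least length that achieves bias at most $\varepsilon$.

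A later-stage machine is a single binary classifier. Its training example $(x,y)$ is labelled and weighted by $a_y(x)$, where $a(x)$ is determined by the earlier machines' outputs at $x$.

*Remark 1.* The bias describes the excess risk that more data cannot remove. The weighted excess risk of a machine is
$$E\big[\,|\langle a(x),p(x)\rangle|\,\mathbf 1\{\text{its answer is inadmissible}\}\big].$$
Suppose this tends to zero for every machine. Only finitely many tests occur, so the probability of an inadmissible answer tends to zero. The limiting excess risk is therefore at most the bias. Conversely, our lower bounds use only points $p$ at which no applied test is tied. Taking $p(x)\equiv p$ turns them into lower bounds on the limiting excess risk, whatever kernels are used.

## 3. Algorithms and algorithmic complexity

### 3.1. The algorithms

Let $0<\varepsilon\le1/2$. Let $Q=2^b$ be the least power of two with $Q\ge\min\{\sqrt k,10/\varepsilon\}$, and put $\delta=\varepsilon/(20b)$. Then $Q\delta\le1$. Take the maps $h_1,\dots,h_t:[k]\to\{0,1\}^b$ from Lemma 1 in Appendix A, using part (a) if $k\le Q^2$ and part (b) otherwise.

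**Algorithm 1 (one stage).**

1. For each map $h$, each $1\le r\le b$ and each $\nu\in\{0,1\}^r$, let $B_{h,\nu}$ be the set of classes $i$ such that $h(i)$ begins with $\nu$.
2. Compare $p(B_{h,\nu})$ with every threshold
$$\tau_{r,j}=2^{-r}\big((1+2^r\delta)^j-1\big),\qquad j\ge1,$$
that is less than 1. Let $\hat\mu_{h,\nu}$ be the largest threshold answered $+1$, or 0 if there is none.
3. Let $\nu(h,i,r)$ consist of the first $r$ bits of $h(i)$, with the last of them flipped. Output a class maximizing
$$\hat\pi_i=\frac1t\sum_h\Big(1-\sum_{r=1}^b\hat\mu_{h,\nu(h,i,r)}\Big).$$

The second algorithm uses the scales $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are less than 1. For each scale, take the partitions of $[k]$ from Lemma 2 with $s=\lfloor2/\tau\rfloor+1$.

**Algorithm 2 (two stages).**

1. (**First stage.**) For each $\tau$, compare the mass of every block of its partitions with $\tau$. Let $L_\tau$ be the set of classes all of whose blocks answer $+1$.
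2. (**Second stage.**) For each $\tau$ and each $i\in L_\tau$, compare $p_i$ with those of $\tau,\tau+\varepsilon,\dots,2\tau-\varepsilon$ that are less than 1.
3. Let $\hat p_i$ be the largest threshold answered $+1$ for class $i$ in step 2, or 0 if there is none. Output a class maximizing $\hat p_i$.

### 3.2. Explanations of the algorithms

(i) *Comparison with [12] and [16].* Averaging the masses of hash buckets is a standard idea [5,16]. Any bucket may be heavy, so measuring it directly costs about $1/\varepsilon$ thresholds. Algorithm 1 instead subtracts the masses of the siblings along the bucket's path in a binary tree. A fixed other class falls into a deep sibling under few of the maps, so deep nodes tolerate coarse measurements. A whole tree then costs about as much as one bucket did.

(ii) *Comparison with [9] and [4].* As in [9], the first stage of Algorithm 2 determines how the second-stage data are weighted. Here it also determines their binary labels, as in filter trees. Screening followed by individual tests is borrowed from two-stage group testing [6].

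### 3.3. Algorithmic complexity

Since $\log_2(1+x)\ge x$ on $[0,1]$, a node at depth $r$ in Algorithm 1 has at most $(r+1)/(2^r\delta)$ thresholds. The length is therefore at most
$$\frac t\delta\sum_{r=1}^b(r+1)\le\frac{40\,t\,b^3}{\varepsilon}.\tag{2}$$
For $\varepsilon\ge1/k$, Algorithm 2 has length at most $98\lceil\log_2k\rceil/\varepsilon$, as shown in Appendix B. Both reconstruction rules run in time polynomial in $k$ and $1/\varepsilon$.

## 4. Estimating the number of machines

Put $M(k,\varepsilon)=\min\{\varepsilon^{-2},\sqrt k/\varepsilon,k^2\}$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $0<\varepsilon\le1/2$,*
$$\frac{c\,M(k,\varepsilon)}{\ln k}\le N_1(k,\varepsilon)\le C\,M(k,\varepsilon)\ln^4k.$$

**Theorem 2.** *For $1/k\le\varepsilon\le1/2$ and every $q\ge2$,*
$$\frac1{2\varepsilon}-2\le N_q(k,\varepsilon)\le N_2(k,\varepsilon)\le\frac{98\lceil\log_2k\rceil}{\varepsilon}.$$

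**Theorem 3.** *A one-stage family of tests admits a reconstruction rule of bias zero if and only if it contains a multiple of $e_i-e_l$ for every pair $i\ne l$. Hence $N_1(k,0)=\binom k2$. For every $q\ge1$,*
$$\tfrac14\,k^{1+1/(2^q-1)}\le N_q(k,0)\le q\,k^{1+1/(2^q-1)}.$$

**Table 1.** Optimal number of machines, up to powers of $\ln k$

| Accuracy | One stage | Two stages |
|---|---|---|
| $k^{-1/2}\le\varepsilon\le1/2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $k^{-1}\le\varepsilon\le k^{-1/2}$ | $\sqrt k/\varepsilon$ | $\varepsilon^{-1}$ |
| $k^{-3/2}\le\varepsilon\le k^{-1}$ | $\sqrt k/\varepsilon$ | between $k$ and $k^{4/3}$ |
| $0<\varepsilon\le k^{-3/2}$ | $k^2$ | between $k$ and $k^{4/3}$ |
| $\varepsilon=0$ | $k^2$ | $k^{4/3}$ |

**Corollary 1.** *Let $k\ge3$, and fix $C_1,C_2>0$ and $0<\theta\le1$. No rule that combines the $\binom k2$ ternary decisions given by (1) is Bayes consistent.*

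**Corollary 2.** *For $k^{-3/2}\le\varepsilon\le1/4$, the least number of hyperplanes that cut $\Delta$ into cells of $\ell_\infty$-diameter at most $\varepsilon$ is $\varepsilon^{-1}\min\{\varepsilon^{-1},\sqrt k\}$, up to constants and powers of $\ln k$.*

*Remark 2.* The $\varepsilon^{-2}$ lower bound is a classical width argument, which also applies to real-valued linear measurements (see [16]). So for $\varepsilon\ge k^{-1/2}$, keeping one bit per measurement costs only logarithmic factors. By comparison, the sharp general bounds for Euclidean tessellations by random hyperplanes are cubic in $1/\varepsilon$ [8].

*Remark 3.* The exponent in Theorem 3 is the known one for finding a maximum in $q$ rounds of comparisons. Our proof extends Valiant's adversary [18] to arbitrary tests.

The hardest bound is the lower bound $\sqrt k/\varepsilon$. There the tests outnumber the classes and need have no common kernel. We must place a segment so that it avoids all the hyperplanes. Bang's lemma [3] does this inside a Euclidean ball, and has been used for slicing problems [19], but the ball needed here does not fit inside the simplex. Lemma 5 replaces it by a box that is chosen before the offsets of the hyperplanes are known. Such a box can be translated into the positive orthant.

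## 5. Conclusions

The optimal length of a one-stage SVM decomposition has three regimes, with transitions near $\varepsilon=k^{-1/2}$ and $\varepsilon=k^{-3/2}$. In one stage, information from the remaining classes cannot replace even one pairwise comparison if exact consistency is required. A second stage gives a polynomial saving for both approximate and exact consistency.

These results count machines in the large-sample limit, for a code fixed before the distribution is chosen. They do not address sample sizes or averages over random codes. The logarithmic factors remain open, as does the order of $N_2(k,\varepsilon)$ for $0<\varepsilon<1/k$.

## Appendix A

For $h:[k]\to\{0,1\}^b$, put $D_h(i,l)=2^r$ if $h(i)$ and $h(l)$ first differ in bit $r$. If $h(i)=h(l)$, we say that the pair *collides* and put $D_h(i,l)=0$.

**Lemma 1.** *Let $Q=2^b\ge2$. In each case below there are $t$ maps with $\frac1t\sum_hD_h(i,l)\le9b$ for all $i,l$, and with the stated property.*

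*(a) If $k\le Q^2$, then $t=Q+1$ and each pair of distinct classes collides under exactly one map.*

*(b) For any $k$, $t=\lceil Q\ln k\rceil$ and each pair of distinct classes collides under at most $5t/Q$ maps.*

**Proof.** A sum $S$ of independent $[0,1]$-valued variables satisfies $Ee^S\le e^{2ES}$. Hence
$$P(S>2ES+3\ln k)\le k^{-3}.\tag{3}$$

For (a), identify the classes with distinct points of the affine plane over $\mathbb F_Q$. For each of the $Q+1$ directions, label its $Q$ lines by an independent uniform bijection with $\{0,1\}^b$. Map each class to the label of its line. Two points share exactly one line, and in every other direction $ED_h=bQ/(Q-1)\le2b$.

For (b), choose all values $h(i)$ independently and uniformly. Then $ED_h=b$, and a pair collides with probability $1/Q$.

Apply (3) to the variables $D_h/Q$ and, in case (b), to the collision indicators. There are fewer than $k^2$ bad events, so some outcome avoids them all. For this outcome,
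$$\sum_hD_h\le4bt+3Q\ln k\le9bt.$$
In case (b), a pair also has at most $2t/Q+3\ln k\le5t/Q$ collisions. ∎

**Lemma 2.** *Let $s\ge2$ and $t=\lceil\log_2k\rceil$. There are $t$ partitions of $[k]$, each with at most $16s$ blocks, such that any $s$ classes meet more than $ts/2$ blocks in total.*

**Proof.** Assign classes to blocks independently and uniformly. Fix $s$ classes and expose their $ts$ assignments in turn. Each falls in an already occupied block with conditional probability at most $1/16$. The probability of at least $ts/2$ such repeats is at most $2^{ts}16^{-ts/2}\le k^{-s}$. There are fewer than $k^s$ sets of $s$ classes. ∎

We turn to the lower bounds.

**Lemma 3.** *Consider a one-stage decomposition with tests $a_1,\dots,a_n$. Suppose that $z\neq0$ and $v$ satisfy*
$$z\ge|v|\ \text{coordinatewise},\qquad z_i=z_l=\max_yz_y,\qquad|\langle a_j,v\rangle|\le|\langle a_j,z\rangle|\ \text{ for all }j.\tag{4}$$
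*Then the bias is at least $(v_i-v_l)/(4\|z\|_1)$.*

**Proof.** Fix $0<\lambda<1$, and let $z'$ be $z$ plus a sufficiently small generic positive vector. Then $|\langle a_j,\lambda v\rangle|<|\langle a_j,z'\rangle|$ for all $j$. The positive vectors $z'\pm\lambda v$ therefore have no ties and give the same answers. They receive the same output $y$.

Before normalization, their regrets sum to at least $z'_i+z'_l-2z'_y+\lambda(v_i-v_l)$. Each vector has $\ell_1$-norm at most $2\|z'\|_1$. Let $z'\to z$ and then $\lambda\to1$. ∎

**Proposition 1.** *If $3\le2n+1\le k$, every one-stage decomposition of length $n$ has bias at least $1/(15\sqrt n)$.*

**Proof.** Use only the first $K=2n+1$ coordinates. Let $P$ be the orthogonal projection onto the common kernel of the restricted tests. Then
$$\sum_{i<l}\|P(e_i-e_l)\|_2^2=K\operatorname{tr}P-\mathbf 1^TP\mathbf 1\ge Kn=\binom K2 .$$
So some $v=P(e_i-e_l)$ has $v_i-v_l=\|v\|_2^2\ge1$. Put $z_i=z_l=\|v\|_2$ and $z_y=|v_y|$ elsewhere. Then (4) holds and $\|z\|_1\le(\sqrt K+2)\|v\|_2$. Lemma 3 gives the claim, because $4(\sqrt K+2)\le15\sqrt n$. ∎

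The next lemma is a regularized form of Forster's isotropic position [10].

**Lemma 4.** *Let $n\ge k$, and suppose that any $k$ of $a_1,\dots,a_n\in\mathbb R^k$ are linearly independent. Put $\Lambda=40n/k$. There is a positive definite matrix $\Sigma$ such that the unit vectors $u_j=\Sigma^{1/2}a_j/\|\Sigma^{1/2}a_j\|_2$ satisfy*
$$\Sigma+\frac1\Lambda\sum_ju_ju_j^T=I.$$

**Proof.** On positive definite matrices, consider
$$F(\Sigma)=\ln\det\Sigma-\operatorname{tr}\Sigma-\frac1\Lambda\sum_j\ln(a_j^T\Sigma a_j).$$
Apply Hadamard's inequality to every set of $k$ vectors $\Sigma^{1/2}a_j$, take logarithms and average. This gives $\sum_j\ln(a_j^T\Sigma a_j)\ge\frac nk\ln\det\Sigma-C'$, with $C'$ independent of $\Sigma$. Thus
$$F(\Sigma)\le\tfrac{39}{40}\ln\det\Sigma-\operatorname{tr}\Sigma+C'/\Lambda.$$
The right side tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$, so $F$ has a maximizer. At the maximizer,
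$$\Sigma^{-1}=I+\frac1\Lambda\sum_j\frac{a_ja_j^T}{a_j^T\Sigma a_j}.$$
Multiply on both sides by $\Sigma^{1/2}$. ∎

The following lemma is our main tool. Its proof replaces Bang's extremal choice of signs by a random walk, in the spirit of walks used in discrepancy theory [15]. The steps are counted by a discrete form of Tanaka's formula.

**Lemma 5 (planks and a box).** *In a Euclidean space, let $u_1,\dots,u_n$ be unit vectors with $\sum_ju_ju_j^T\preceq\Lambda I$, and let $f_1,\dots,f_k$ satisfy $\sum_yf_yf_y^T\preceq I$. Let $w\in[0,\infty)^n$ and $L=\ln(3n+3k)$. There is $\kappa\in[0,\infty)^k$ with*
$$\|\kappa\|_2\le17L\sqrt\Lambda\,\|w\|_2$$
*such that, for every $o\in\mathbb R^n$, some point $x$ satisfies*
$$|\langle u_j,x\rangle+o_j|\ge w_j\ \text{ for all }j,\qquad|\langle f_y,x\rangle|\le\kappa_y\ \text{ for all }y.$$

**Proof.** *Step 1: the box.* Put $W=\|w\|_2$ and $B=144L\Lambda W^2$. For $\beta\in[0,\infty)^n$, define
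$$\sigma_\beta(f)^2=\sum_j\beta_j\langle u_j,f\rangle^2,\qquad\Phi_j(\beta)=8\sqrt{2L}\,w_j\,\sigma_\beta(u_j)+4w_j^2.$$
If $\sum_j\beta_j\le B$, then $\sum_j\sigma_\beta(u_j)^2\le\Lambda B$. By Cauchy–Schwarz and $L,\Lambda\ge1$,
$$\sum_j\Phi_j(\beta)\le8\sqrt{2L}\,W\sqrt{\Lambda B}+4W^2\le B.$$
Brouwer's theorem gives a fixed point $\beta=\Phi(\beta)$ with $\sum_j\beta_j\le B$. Write $\sigma=\sigma_\beta$ and set $\kappa_y=\sqrt{2L}\,\sigma(f_y)$. Then $\|\kappa\|_2^2\le2LB=288L^2\Lambda W^2$. None of these quantities depends on $o$.

*Step 2: the walk.* Fix $o$ and put $r_j(x)=\langle u_j,x\rangle+o_j$. Start at $x_0=0$. If $|r_j(x_t)|\ge w_j$ for every $j$, stop with success. Otherwise take the least $j$ with $|r_j(x_t)|<w_j$.

Let $T_j$ be the number of steps of type $j$ made so far. If $4w_j^2(T_j+1)>\beta_j$, stop with failure. If not, make the step of type $j$,
$$x_{t+1}=x_t+2w_j\xi_tu_j,$$
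where $\xi_t$ is a fresh uniform sign. Only indices with $w_j>0$ are chosen, so the walk stops within a bounded time. From now on, $x$ and $T_j$ denote the final values.

*Step 3: concentration.* Fix a vector $f$ and predictable numbers $\theta_t\in[-1,1]$. Then
$$Z=\sum_t\theta_t\langle f,x_{t+1}-x_t\rangle=\sum_t\xi_t\zeta_t,$$
where the $\zeta_t$ are predictable. Since $4w_j^2T_j\le\beta_j$, we always have $\sum_t\zeta_t^2\le\sigma(f)^2$. The inequality $E\exp(\lambda Z-\frac{\lambda^2}2\sum_t\zeta_t^2)\le1$ therefore gives
$$P\big(Z>\sqrt{2L}\,\sigma(f)\big)\le e^{-L}.\tag{5}$$

*Step 4: counting steps.* Fix $j$. Write $r=r_j(x_t)$ and $d=\langle u_j,x_{t+1}-x_t\rangle$. On a step of another type, use
$$|r+d|-|r|\ge\operatorname{sgn}(r)\,d.$$
On a step of type $j$ we have $|r|<w_j$ and $|d|=2w_j$, so
$$|r+d|-|r|=2w_j-|r|+\frac r{2w_j}\,d\ \ge\ w_j+\frac r{2w_j}\,d.$$
Summing over time gives
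$$w_jT_j\le|r_j(x)|-|r_j(0)|+Z_j\le|\langle u_j,x\rangle|+Z_j,$$
where $Z_j$ has the form in Step 3 with $f=u_j$.

Apply (5) to all $Z_j$, all $\pm\langle u_j,x\rangle$ and all $\pm\langle f_y,x\rangle$. Since $(3n+2k)e^{-L}<1$, some run avoids every one of these tail events. On that run, $|\langle f_y,x\rangle|\le\kappa_y$ and $w_jT_j\le2\sqrt{2L}\,\sigma(u_j)$. Hence $4w_j^2(T_j+1)\le\Phi_j(\beta)=\beta_j$ for every $j$. This run cannot have stopped with failure, so it stopped with success. ∎

**Proposition 2.** *If $k\le n\le k^2/10$, every one-stage decomposition of length $n$ has bias at least*
$$10^{-5}\,\frac{\sqrt k}{n\ln(6n)}.$$

**Proof.** Note that $k\ge10$. We construct $z,v$ for Lemma 3. After normalizing $\|z\|_1=1$, the pairs satisfying (4) lie in a compact set, and (4) is a closed condition in the tests. By approximation, we may therefore assume that any $k$ tests are linearly independent. Take $\Sigma$, $u_j$ and $\Lambda$ from Lemma 4. Then
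$$0\prec\Sigma\preceq I,\qquad\sum_ju_ju_j^T\preceq\Lambda I,\qquad\operatorname{tr}(I-\Sigma)=k/40.$$

*Step 1: choosing two classes.* Call $i$ *good* if $(I-\Sigma)_{ii}\le1/20$. More than $k/2$ classes are good, so there are more than $k(k-2)/8\ge n$ pairs of good classes. For such a pair, put $d=e_i-e_l$. Since $I-\Sigma\succeq0$, we have $d^T(I-\Sigma)d\le1/5$. Hence $g=\Sigma^{1/2}d$ satisfies
$$9/5\le\|g\|_2^2\le2.$$

Say that test $j$ *blocks* the pair if $\langle u_j,g\rangle^2>3/2$. For two different pairs, the Gram matrix of their vectors $d,d'$ has norm at most 3. Since $\|\Sigma^{1/2}u_j\|_2\le1$,
$$\langle\Sigma^{1/2}u_j,d\rangle^2+\langle\Sigma^{1/2}u_j,d'\rangle^2\le3.$$
So each test blocks at most one pair. Fix an unblocked pair $i,l$ of good classes, and put $v=\Sigma d$. Then $v_i-v_l=\|g\|_2^2\ge9/5$ and $\|v\|_2\le\sqrt2$.

*Step 2: choosing the box.* Let $P$ be the orthogonal projection onto $g^\perp$, and put $\alpha_j=\|Pu_j\|_2$. Because the pair is unblocked,
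$$\alpha_j^2\ge1-\frac{3/2}{9/5}=\frac16.$$
In the space $g^\perp$, take
$$u_j'=\frac{Pu_j}{\alpha_j},\qquad w_j=\frac{|\langle u_j,g\rangle|}{\alpha_j},\qquad f_y=P\Sigma^{1/2}e_y.$$
These satisfy $\sum_ju_j'u_j'^T\preceq6\Lambda I$, $\|w\|_2^2\le12\Lambda$ and $\sum_yf_yf_y^T\preceq I$. Lemma 5 gives $\kappa$ with $\|\kappa\|_2\le145L\Lambda$, where $L\le\ln(6n)$.

Put $R=146L\Lambda$ and $c_y=\kappa_y+|v_y|$, so that $\|c\|_2\le R$. Define $z^0_i=z^0_l=3R$, and $z^0_y=c_y$ for the other classes.

*Step 3: choosing the point.* Only now specify the offsets,
$$o_j=\frac{\langle a_j,z^0\rangle}{\alpha_j\|\Sigma^{1/2}a_j\|_2}.$$
Let $x\in g^\perp$ be the point from Lemma 5, and set $z=z^0+\Sigma^{1/2}x$. Multiplying the $j$th plank inequality by $\alpha_j\|\Sigma^{1/2}a_j\|_2$ gives $|\langle a_j,z\rangle|\ge|\langle a_j,v\rangle|$.

Moreover, $z_i-z_l=\langle g,x\rangle=0$ and $|z_y-z_y^0|=|\langle f_y,x\rangle|\le\kappa_y$. Thus $z_i=z_l\in[2R,4R]$, while $|v_y|\le z_y\le2c_y\le2R$ for the other classes. So (4) holds. Finally,
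$$\|z\|_1\le(2\sqrt k+8)R\le5\sqrt k\,R=29200\,Ln/\sqrt k.$$
Lemma 3 and $v_i-v_l\ge9/5$ give the claim. ∎

## Appendix B

**Proof of Theorem 1.** *Upper bound.* With $\tau_{r,0}=0$, the thresholds of Algorithm 1 satisfy $\tau_{r,j+1}-\tau_{r,j}=\delta(1+2^r\tau_{r,j})$. For any admissible answers, a node at depth $r$ therefore satisfies
$$0\le p(B_{h,\nu})-\hat\mu_{h,\nu}\le\delta\big(1+2^rp(B_{h,\nu})\big).$$
The sets $B_{h,\nu(h,i,r)}$, $1\le r\le b$, partition the classes that do not collide with $i$ under $h$. Put $\pi_i=\frac1t\sum_hp(\{l:h(l)=h(i)\})$. Lemma 1 gives
$$0\le\hat\pi_i-\pi_i\le\delta\Big(b+\sum_lp_l\,\frac1t\sum_hD_h(i,l)\Big)\le10b\delta=\frac\varepsilon2.\tag{6}$$

In case (a), $\pi_i=(Qp_i+1)/(Q+1)$, so the regret is at most $(1+1/Q)\varepsilon/2\le\varepsilon$. In case (b), $Q\ge10/\varepsilon$ and $p_i\le\pi_i\le p_i+5/Q$, so the regret is again at most $\varepsilon$.

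In both cases $t=O(Q\ln k)$, $b=O(\ln k)$ and $Q<2\min\{\sqrt k,10/\varepsilon\}$. By (2), the length is $O(\min\{\varepsilon^{-2},\sqrt k/\varepsilon\}\ln^4k)$. Theorem 3 supplies the bound $k^2$.

*Lower bound.* Suppose that $n$ tests achieve bias at most $\varepsilon$. A constant rule has bias 1, so $n\ge1$. The claim is then immediate if $k<10$ or $n>k^2/10$.

If $2n+1\le k$, Proposition 1 gives $n\ge1/(225\varepsilon^2)$. In the remaining case, add tests to reach length $n'=\max\{n,k\}$. Then $n'\le2n$ and $k\le n'\le k^2/10$. Proposition 2 gives $n'\ge10^{-5}\sqrt k/(2\varepsilon\ln k)$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $t=\lceil\log_2k\rceil$. At scale $\tau$, at most $t/\tau<ts/2$ blocks answer $+1$. Lemma 2 gives $|L_\tau|\le s-1\le2/\tau$. Also, $L_\tau$ contains every class with $p_i>\tau$.

Suppose that $p_i>\varepsilon$, and choose the scale with $\tau<p_i\le2\tau$. The largest multiple of $\varepsilon$ strictly below $p_i$ is tested and answered $+1$. Thus $p_i-\varepsilon\le\hat p_i\le p_i$. These inequalities also hold when $p_i\le\varepsilon$, so the bias is at most $\varepsilon$.

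The first stage uses at most $\sum_\tau48t/\tau\le96t/\varepsilon$ tests. There are at most $t$ scales, and each needs at most $2/\varepsilon$ second-stage tests.

*Lower bound.* Let the length be $n\le k-2$, and put $K=n+2$. Choose $p\in\Delta$ close to the uniform distribution on the first $K$ classes, and off the hyperplanes of all the finitely many possible tests.

There is a nonzero $v$, supported on those $K$ classes, that is orthogonal to $\mathbf 1$ and to the $n$ tests applied at $p$. Scale it so that $\|v\|_\infty=\min_{i\le K}p_i$. Then $p\pm v\in\Delta$ produce the same tests, the same answers and the same output $y$.

Let $i,l\le K$ maximize and minimize $v$. The two regrets sum to at least $p_i+p_l-2p_y+v_i-v_l$, and $v_i-v_l\ge\|v\|_\infty$. As $p$ tends to the uniform distribution on these classes, we obtain bias at least $1/(2K)$. Therefore, for every $q$,
$$N_q(k,\varepsilon)\ge\min\Big\{k-1,\ \frac1{2\varepsilon}-2\Big\},\qquad N_q(k,0)\ge k-1.\tag{7}$$
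For $\varepsilon\ge1/k$, the minimum is the second term. ∎

**Proof of Theorem 3.** *Upper bounds.* Compare all pairs within a group of classes. A class of maximal probability beats every non-maximal class, so a class with the most wins is maximal, however ties are resolved. This proves sufficiency for one stage.

For $q$ stages, let stage $r$ split the surviving classes into as few groups as possible of size at most $g_r=\lceil k^{2^{r-1}/(2^q-1)}\rceil$. Keep one winner from each group. Since $g_1\cdots g_q\ge k$, one class remains at the end. At most $2k^{1-(2^{r-1}-1)/(2^q-1)}$ classes enter stage $r$, and each has at most $g_r-1$ opponents. So each stage uses at most $k^{1+1/(2^q-1)}$ tests.

*Lower bounds.* Tests are homogeneous, so we work in the open positive orthant. Call $S\subseteq[k]$ *undecided* if there is a point whose maximal coordinates are exactly $S$ and at which no test applied so far is tied. The answers are constant near such a point. If an undecided set has two elements after the last stage, either can be made the unique maximum without changing the output. The bias is then positive.

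Initially $[k]$ is undecided. Suppose that $S$ is undecided, and consider the next stage's tests at the corresponding point. Let $S'\subseteq S$ be nonempty, and let $V$ be the subspace of vectors that are constant on $S'$. A test vanishes on $V$ exactly when it is supported on $S'$ and its entries sum to zero.

If no new test vanishes on $V$, then $S'$ is undecided after this stage. To see this, slightly lower the coordinates in $S\setminus S'$, and then make a smaller generic perturbation within $V$. Taking $S=[k]$ and $S'=\{i,l\}$ proves necessity for one stage.

In general, let the length be $n$ and the bias zero. By (7), $k\le2n$. For each new test whose support lies in $S$ and has at least two elements, join two of these elements by an edge. Turán's theorem gives an independent set $S'\subseteq S$ with
$$|S'|\ge\frac{|S|^2}{2n+|S|}\ge\frac{|S|^2}{4n}.$$
No new test vanishes on the corresponding subspace $V$, so $S'$ is undecided. After $q$ stages, some undecided set has size at least $4n\,(k/(4n))^{2^q}$. This size must be at most 1, which gives $4n\ge k^{2^q/(2^q-1)}$. ∎

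**Proof of Corollary 1.** Each test in (1) has $k\ge3$ nonzero entries, so none is a multiple of a difference of two coordinate vectors. Apply Theorem 3, whose lower bound uses only points without ties. ∎

**Proof of Corollary 2.** By (6) and the two relations between $\pi_i$ and $p_i$, the answers of Algorithm 1 confine each $p_i$ to an interval of length at most $\varepsilon$. This gives the upper bound.

Conversely, every affine hyperplane cutting $\Delta$ is given by a test. Suppose that all cells have diameter at most $\varepsilon$. In each cell, output a best class at one fixed point of the cell. The regret is at most $2\varepsilon$ wherever there are no ties, so the lower bound of Theorem 1 applies with $2\varepsilon$. ∎

## References

1. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: A unifying approach for margin classifiers. Journal of Machine Learning Research 1, 113–141 (2000)
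2. Angulo, C., Parra, X., Català, A.: K-SVCR. A support vector machine for multi-class classification. Neurocomputing 55, 57–77 (2003)
3. Bang, T.: A solution of the "plank problem". Proceedings of the American Mathematical Society 2, 990–993 (1951)
4. Beygelzimer, A., Langford, J., Ravikumar, P.: Error-correcting tournaments. In: Algorithmic Learning Theory (2009). arXiv:0902.3176
5. Cormode, G., Muthukrishnan, S.: An improved data stream summary: The count-min sketch and its applications. Journal of Algorithms 55, 58–75 (2005)
6. De Bonis, A., Gąsieniec, L., Vaccaro, U.: Optimal two-stage algorithms for group testing problems. SIAM Journal on Computing 34, 1253–1270 (2005)
7. Dietterich, T.G., Bakiri, G.: Solving multiclass learning problems via error-correcting output codes. Journal of Artificial Intelligence Research 2, 263–286 (1995)
8. Dirksen, S., Mendelson, S., Stollenwerk, A.: Sharp estimates on random hyperplane tessellations. SIAM Journal on Mathematics of Data Science 4, 1396–1419 (2022)
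9. Dong, Z., Chen, F., Zhang, Y.: MK-MSVCR: An efficient multiple kernel approach to multi-class classification. Computer Science and Information Systems 21(1), 143–166 (2024)
10. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65, 612–625 (2002)
11. Friedman, J.H.: Another approach to polychotomous classification. Technical report, Stanford University (1996)
12. Langford, J., Beygelzimer, A.: Sensitive error correcting output codes. In: Conference on Learning Theory, pp. 158–172 (2005)
13. Lee, Y., Lin, Y., Wahba, G.: Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data. Journal of the American Statistical Association 99, 67–81 (2004)
14. Lin, Y.: Support vector machines and the Bayes rule in classification. Data Mining and Knowledge Discovery 6, 259–275 (2002)
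15. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM Journal on Computing 44, 1573–1582 (2015)
16. Nelson, J., Nguyen, H.L., Woodruff, D.P.: On deterministic sketching and streaming for sparse recovery and norm estimation. Linear Algebra and its Applications 441, 152–167 (2014)
17. Ramaswamy, H.G., Balaji, S.B., Agarwal, S., Williamson, R.C.: On the consistency of output code based learning algorithms for multiclass learning problems. In: Conference on Learning Theory (2014)
18. Valiant, L.G.: Parallelism in comparison problems. SIAM Journal on Computing 4, 348–355 (1975)
19. Yehuda, G., Yehudayoff, A.: Slicing the hypercube is not easy. arXiv:2102.05536 (2021)
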